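# Bounding the Shapley Value in Allocation Problems: Any Fixed Relative Gap in Deterministic Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an allocation problem, indivisible goods, each with a value common to all agents, are assigned to interested agents of limited capacity. The Shapley value divides the resulting welfare fairly, but is #P-hard to compute. Lupia et al. gave lower and upper bounds for it. Their bounds take time exponential in the number of neighbors of an agent, and their ratio can be arbitrarily large.

We compute, for every agent of every such problem, a lower and an upper bound whose ratio is at most $1+\epsilon$. The algorithm is deterministic and runs in quasi-polynomial time for each fixed $\epsilon>0$. Degrees, treewidth and capacities are unrestricted. It averages marginal contributions over an explicit family of permutations that depends only on $\epsilon$ and on the numbers of agents and goods. We also show that a deterministic fully polynomial scheme would derandomize the estimation of acceptance probabilities of Boolean formulas.

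## 1 Introduction

### 1.1 Coalitional Games

A coalitional game $\langle N,v\rangle$ assigns a worth $v(C)$ to each subset $C$ of a set $N$ of $n$ agents. The *Shapley value* (Shapley, 1953) divides $v(N)$ by letting the agents arrive in random order and paying each one what it adds. If $P_i^\pi$ is the set of agents preceding $i$ in a uniformly random permutation $\pi$, then

$$\phi_i=\mathbb E_\pi\big[v(P_i^\pi\cup\{i\})-v(P_i^\pi)\big].$$

### 1.2 Allocation Games

In an *allocation game*, the worth of a coalition is the largest total value of goods that can be assigned to its members. One application is the Italian research assessment VQR, where agents are researchers and goods are publications.

The Shapley value of these games is #P-hard to compute. Polynomial-time algorithms are known under structural restrictions, notably bounded treewidth (Greco, Lupia, & Scarcello, 2015, 2020). Random sampling applies to general instances (Liben-Nowell et al., 2012; Maleki et al., 2013), but its guarantees hold only with some probability.

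The closest work to ours is that of Lupia, Mendicelli, Ribichini, Scarcello, and Schaerf (2017). They compute bounds $LB_i\le\phi_i\le UB_i$ in time $O(2^{|\mathit{Neigh}(i)|}n^3)$, where $\mathit{Neigh}(i)$ is the set of agents sharing a good with $i$. The ratio of these bounds can be linear in $n$ (Example 1). They ask for tighter bounds with a tunable computational effort.

### 1.3 Contribution

Consider any allocation game with $n$ agents and $m$ goods, where the value of a good does not depend on who receives it. For $0<\epsilon\le1$, let $s=\max\{n,m,\lceil50/\epsilon\rceil\}$. Our main result, Theorem 7, gives a deterministic algorithm that computes

$$LB_i\le\phi_i\le UB_i\le(1+\epsilon)LB_i\qquad\text{for every } i\in N$$

in time $\exp(O(\epsilon^{-4}\log^{10}s))$, times a polynomial in the input length. To our knowledge, no deterministic subexponential algorithm with this guarantee was known, even when each agent receives at most one good.

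The algorithm averages marginal contributions over one explicit family of permutations, which works for all games of the given size. The average is exactly budget-balanced, and it grants each group at least its marginal contribution to the grand coalition.

The improvement is asymptotic. The constants are large, and the bounds of Lupia et al. remain cheaper for agents with few neighbors. We do not obtain polynomial time. Theorem 11 shows that time polynomial in both the input length and $1/\epsilon$ would require derandomizing Boolean formulas.

The proof compares the marginal contribution with a bounded holomorphic function. The two may disagree on a given coalition. The main step shows that each bounds the other once a small random fraction of the agents is deleted. Such a deletion changes the Shapley value only slightly, and bounded holomorphic functions can be averaged deterministically.

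### 1.4 Related Techniques

Our holomorphic function comes from proportional allocation, a form of matrix scaling (Agrawal, Zadimoghaddam, & Mirrokni, 2018). Its recursion preserves a half-plane, as in Heilmann and Lieb (1972) and Ajanki, Erdős, and Krüger (2019). Yin and Zhang (2026) use a related recursion for deterministic approximate counting of matchings.

Summing vectors of limited independence, and replacing them one at a time, follows Kane (2011). The arguments of Section 3 are in the spirit of matroid sampling (Karger, 1998) and of the use of balanced flows to find short augmenting paths (Bernstein, Holm, & Rotenberg, 2019). Splitting values into 0/1 layers is standard; Jimbo and Matsui (2026) use it in a randomized scheme for spanning tree games. For a single good, our guarantee is that of approximately min-wise independent permutations (Broder et al., 2000).

## 2 Preliminaries

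An *allocation scenario* $\mathcal A=\langle N,\mathbb G,\Omega,\mathrm{val},k\rangle$ has $n$ agents and $m\ge1$ goods. Each good $h$ has a rational value $\mathrm{val}(h)\ge0$. Each agent $a$ wants the goods in $\Omega(a)\subseteq\mathbb G$ and has a positive integer capacity $k_a$, which we may assume is at most $m$. Lupia et al. consider the case of equal capacities.

An allocation for a coalition $C$ gives each $a\in C$ at most $k_a$ goods of $\Omega(a)$, and uses no good twice. The worth $\mathrm{opt}(C)$ is the largest total value of such an allocation. We write $k(C)=\sum_{a\in C}k_a$ and $\Omega(C)=\bigcup_{a\in C}\Omega(a)$, and abbreviate $C\cup\{i\}$ and $C\setminus\{i\}$ to $C+i$ and $C-i$.

Let $S(p)$ contain each agent of $N-i$ independently with probability $p$. Ordering the agents by independent uniform arrival times gives the formula of Owen (1972): for every function $\chi$ on subsets of $N-i$,

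$$\mathbb E_\pi\,\chi(P_i^\pi)=\int_0^1\mathbb E\,\chi(S(p))\,dp.\tag{1}$$

**Example 1.** Let all values and capacities be 1. Agent $i$ wants only $h_0$. For $j=1,\dots,d$, agent $b_j$ wants $h_0$ and $h_j$, and agent $c_j$ wants only $h_j$. Agent $i$ contributes 1 if no pair $b_j,c_j$ is present, and 0 otherwise. Hence $\phi_i=\int_0^1(1-p^2)^d\,dp=\Theta(d^{-1/2})$. The bounds of Lupia et al. treat the non-neighbors $c_j$ as all present or all absent, and give $LB_i=1/(d+1)$ and $UB_i=1$. ◁

Replace each agent $a$ by $k_a$ identical *slots*, so that allocations become matchings between slots and goods. For $H\subseteq\mathbb G$, let $\mathrm{rk}_H(C)$ be the largest size of a matching between the slots of $C$ and $H$. We use the standard fact that the matchable subsets of either side of a bipartite graph form a matroid. In particular, $\mathrm{rk}_H$ is submodular.

A *test* for $i$ is specified by a set $H\subseteq\mathbb G$ and an integer $1\le j\le k_i$. It is the function $\chi$ on subsets of $N-i$ with $\chi(S)=1$ if adding $j$ slots of $i$ to $S$ enlarges the maximum matching into $H$ by $j$, and $\chi(S)=0$ otherwise.

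**Fact 2 (Reduction to tests).** *The function $S\mapsto\mathrm{opt}(S+i)-\mathrm{opt}(S)$ is a non-negative linear combination of tests for $i$. Moreover, $\mathrm{opt}$ is submodular.*

*Proof.* Let $H_t=\{h:\mathrm{val}(h)>t\}$. The greedy algorithm on the matroid of goods matchable to $C$ gives $\mathrm{opt}(C)=\int_0^\infty\mathrm{rk}_{H_t}(C)\,dt$. This is a finite non-negative combination of functions $\mathrm{rk}_H$. Now add the slots of $i$ to $S$ one at a time. By submodularity and symmetry of the slots, the rank increments form a non-increasing 0/1 sequence. Its $j$th term is therefore the test specified by $H$ and $j$. □

In the analysis of Sections 3–5 we fix an agent $i$ and a test $\chi$ for $i$. We discard the goods outside $H$ and reset $k_i$ to $j$. By the deficiency form of Hall's theorem, the number of slots of $C$ left uncovered by a maximum matching is

$$\mathrm{def}(C):=k(C)-\mathrm{rk}_H(C)=\max_{A\subseteq C}\big(k(A)-|\Omega(A)|\big).\tag{2}$$

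This function is non-decreasing and supermodular, and $\chi(S)=1$ exactly when $\mathrm{def}(S+i)=\mathrm{def}(S)$. Hence $\chi$ is non-increasing. We assume $\chi(\emptyset)=1$, since otherwise $\chi$ vanishes identically.

Finally, fix a rational $0<\epsilon\le1$, and set

$$s=\max\{n,m,\lceil 50/\epsilon\rceil\},\qquad \alpha=\epsilon/50,\qquad \delta=s^{-3},\qquad L=\lceil\log_2s\rceil,$$

$$J=15L,\qquad \rho=\alpha/J,\qquad \Delta=240L/\rho,\qquad \Lambda=\lceil250JL/\rho\rceil .$$

Note that $k(N)\le s^2$, $\alpha\ge1/s$, $\delta\le\rho/2$ and $e^{-\Lambda/2}\le\delta$.

## 3 Useful Properties of Thinned Coalitions

A *sample* is a random subset of $N-i$ whose membership indicators are 4-wise independent, each with mean at least $\rho$. A *thinning* is a union $R=R_1\cup\dots\cup R_J$ of $J$ independent samples. In this section we study the effect of deleting a thinning from a coalition.

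**Fact 3 (Samples cut paths).** *A sample misses $\ell$ given agents of $N-i$ with probability at most $4/(\rho\ell)^2$. In a fixed sequence of distinct agents, the longest prefix avoiding the sample has expected length at most $5/\rho$.*

*Proof.* The number of sampled agents among the $\ell$ has mean $\nu\ge\rho\ell$ and fourth central moment at most $\nu+3\nu^2$. If $\nu\ge1$, it is zero with probability at most $(\nu+3\nu^2)/\nu^4\le4/\nu^2$. If $\nu<1$, the bound is trivial. Allowing for one occurrence of $i$, the expected prefix length is at most $1+\int_0^\infty\min\{1,4/(\rho x)^2\}\,dx=1+4/\rho$. □

The first property says that, after thinning, an exact allocation can be nearly reproduced by prices in a short interval.

**Theorem 4 (Moderate prices).** *Let $B\subseteq N$ and $H'\subseteq H$. Suppose that an allocation $M$ gives every $a\in B$ exactly $k_a$ goods of $H'$. For prices $y\in\mathbb R^{H'}$, define the demands*

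$$x_{ah}(y)=\frac{k_a\,e^{-y_h}}{\sum_{h'\in\Omega(a)\cap H'}e^{-y_{h'}}}\qquad(a\in B,\ h\in\Omega(a)\cap H'),$$

*and let $x_{ah}(y)=0$ for other goods. Let $R$ be a thinning. With probability at least $1-\delta$, some $y\in[0,J\Delta]^{H'}$ satisfies $\sum_{a\in B\setminus R}x_{ah}(y)\le1+s^{-5}$ for all $h\in H'$.*

*Proof.* All goods in this proof belong to $H'$. For $C\subseteq B$, put

$$D_h^C(y)=\sum_{a\in C}x_{ah}(y),\qquad G_C(y)=\sum_hy_h+\sum_{a\in C}k_a\ln\sum_{h\in\Omega(a)}e^{-y_h}.$$

The function $G_C$ is convex, and $\partial G_C/\partial y_h=1-D_h^C$. Start with $B_0=B$ and $y^0=0$. For $t=1,\dots,J$, let $B_t=B_{t-1}\setminus R_t$, and let $y^t$ minimize $G_{B_t}$ subject to $y^{t-1}_h\le y_h\le t\Delta$ for all $h$. Define the excess demand

$$d_t=\sum_h\big(D_h^{B_t}(y^t)-1\big)_+ .$$

Then $d_0\le k(B)\le s$. We show that the expected excess essentially halves in each round.

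By optimality, a good with demand above 1 has $y^t_h=t\Delta$; this also holds for $t=0$. For $t\ge1$, a good with demand below 1 has $y_h^t=y_h^{t-1}$. Convexity therefore gives

$$G_{B_t}(y^{t-1})-G_{B_t}(y^t)\ \ge\ \sum_h\big(D_h^{B_t}(y^t)-1\big)(y_h^t-y_h^{t-1})\ \ge\ \Delta\,d_t.\tag{3}$$

To bound the left side from above, condition on $R_1,\dots,R_{t-1}$. Write $y=y^{t-1}$, $x=x(y)$ and $D_h=D_h^{B_{t-1}}(y)$.

*Rerouting the excess.* View $M$ as a 0/1 matrix restricted to $B_{t-1}$, with column sums $M_h\le1$. Send flow $x_{ah}-M_{ah}$ from $h$ to $a$ when this number is positive, and flow $M_{ah}-x_{ah}$ from $a$ to $h$ otherwise. Flow is conserved at agents, and the net outflow of $h$ is $D_h-M_h$.

Decompose the flow into cycles and weighted simple paths from goods with positive net outflow to goods with negative net outflow. Discard the cycles. Scale down the paths starting at each $h$ so that their total weight is $(D_h-1)_+$. The paths now have total weight $d_{t-1}$ and do not depend on $R_t$.

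Truncate each path that meets $R_t$ at the good preceding its first agent in $R_t$. Along each resulting path, let every agent shift demand equal to the path's weight from the preceding good to the following one. This yields a matrix $x'$ on $B_t$ with row sums $k_a$. It is non-negative, because $x'_{ah}$ lies between $x_{ah}$ and $M_{ah}$.

Let $D'_h$ be its column sums. The paths truncated at $h$ have total weight at most $\sum_{a\in B_{t-1}\cap R_t}x_{ah}$, which is the demand for $h$ removed with $R_t$. The untruncated paths ending at $h$ have total weight at most $(1-D_h)_+$. Hence

$$D'_h\le D_h-(D_h-1)_++(1-D_h)_+=1.$$

Every path starts at a good of price $(t-1)\Delta$, and no price is higher. Thus

$$\sum_hy_h\big(D'_h-D_h^{B_t}(y)\big)\le0.\tag{4}$$

Finally, Fact 3 gives $\mathbb E\|x-x'\|_1\le10\,d_{t-1}/\rho$, where the norm is over the rows in $B_t$.

*The cost of rerouting.* Let $\varphi(u)=-u\ln u$ and $\mathrm{Ent}(x)=\sum_{a\in B_t}\sum_hk_a\varphi(x_{ah}/k_a)$. Gibbs' inequality states that $\ln\sum_he^{-y_h}\ge\sum_h(\varphi(u_h)-u_hy_h)$ for every probability vector $u$, with equality when $u_h$ is proportional to $e^{-y_h}$. Apply it to each agent. Since $y^t\ge y$ and $D'\le1$, we get

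$$G_{B_t}(y^t)\ge\mathrm{Ent}(x')+\sum_hy_h(1-D'_h),\qquad G_{B_t}(y)=\mathrm{Ent}(x)+\sum_hy_h\big(1-D_h^{B_t}(y)\big).$$

With (3) and (4), this gives $\Delta d_t\le\mathrm{Ent}(x)-\mathrm{Ent}(x')$.

For $u,u'\in[0,1]$ and $\kappa=s^{-12}$, we have $\varphi(u)-\varphi(u')\le|u-u'|\ln(1/\kappa)+\kappa$. This follows by integrating $-1\le\varphi'(v)\le\ln(1/\kappa)+(\ln(\kappa/v))_+$. Since $k(B)\,m\le s^2$, we obtain

$$\Delta d_t\le12L\,\|x-x'\|_1+s^{-10}.$$

Taking expectations gives $\mathbb Ed_t\le\frac12\mathbb Ed_{t-1}+\frac12s^{-10}$. Therefore $\mathbb Ed_J\le s2^{-J}+s^{-10}\le2s^{-10}$. By Markov's inequality, $d_J\le s^{-5}$ with probability at least $1-\delta$, and then $y^J$ is as required. □

The second property goes from approximate to exact information. If all alternating paths from unserved agents to $i$ are long, then thinning makes room for $i$.

**Theorem 5 (Distant competition).** *Let $\ell=\lceil3/\rho\rceil$ and $S\subseteq N-i$. Give each $a\in S+i$ an integer level $\mathrm{lev}(a)\ge0$, with $\mathrm{lev}(i)>J\ell$. Suppose that an allocation $M$ for $S+i$ has these properties:*

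1. *every agent $a$ of positive level receives $k_a$ goods;*
2. *if $b\in S+i$ wants a good that $M$ gives to $a$, then $\mathrm{lev}(a)\le\mathrm{lev}(b)+1$.*

*Then, for a thinning $R$, we have $\chi(S\setminus R)=1$ with probability at least $1-\delta$.*

*Proof.* For $U\subseteq S+i$, let $U_j$ be its set of agents of level at most $j$, and put $F_j(U)=\mathrm{def}(U)-\mathrm{def}(U_j)$. This non-negative integer is non-increasing in $j$. It is non-decreasing in $U$, because for $U'\subseteq U$ supermodularity gives

$$\mathrm{def}(U')+\mathrm{def}(U_j)\le\mathrm{def}(U'\cup U_j)+\mathrm{def}(U'_j)\le\mathrm{def}(U)+\mathrm{def}(U'_j).$$

We claim that, for fixed $U$, a sample $R_t$, and $0\le j\le(J-1)\ell$,

$$\mathbb E\,F_{j+\ell}(U\setminus R_t)\le\tfrac34F_j(U).\tag{5}$$

Restrict $M$ to $U$ and view it as a matching of slots. By the matroid property, there is a maximum matching $M^*$ for $U$ whose restriction to $U_{j+\ell}$ is also maximum. It leaves exactly $u=F_{j+\ell}(U)$ slots above level $j+\ell$ uncovered.

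Each of these slots is covered by $M$, so it is an endpoint of a path of $M\mathbin\triangle M^*$. The other endpoint cannot be a good, since $M^*$ is maximum. It is thus a slot not covered by $M$, and has level 0. Starting from that end, the level rises by at most one from each slot to the next, by property 2. So each of these $u$ disjoint paths visits an agent of each level $j+1,\dots,j+\ell$. None of these agents is $i$.

Let $R'$ be the set of agents of $U\cap R_t$ in these $\ell$ levels, and let $u'$ be the number of paths that miss $R'$. By Fact 3, $\mathbb Eu'\le u/2\le F_j(U)/2$.

Among the other components of $M\mathbin\triangle M^*$ there are $|M^*|-|M|$ augmenting paths for $M$. Switching $M$ along them leaves $\mathrm{def}(U)$ slots uncovered. Next, switch along each of the $u-u'$ paths that meet $R'$, from its level-0 end to its first slot of an agent in $R'$. Now at least $u-u'$ of the uncovered slots belong to $R'$. Hence $\mathrm{def}(U\setminus R')\le\mathrm{def}(U)-u+u'$. Since $R'\cap U_j=\emptyset$, it follows that $F_j(U\setminus R')\le F_j(U)-u+u'$. The two monotonicity properties give

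$$F_{j+\ell}(U\setminus R_t)\le\min\{u,\ F_j(U)-u+u'\}\le\tfrac12\big(F_j(U)+u'\big),$$

which proves (5).

Apply (5) to $R_1,\dots,R_J$ in turn. For $U=(S+i)\setminus R$ we get $\mathbb EF_{J\ell}(U)\le(3/4)^Js^2\le\delta$. When $F_{J\ell}(U)=0$, we have $\mathrm{def}(U)=\mathrm{def}(U_{J\ell})\le\mathrm{def}(U-i)$, so $\chi(S\setminus R)=1$. □

## 4 Smoothing the Marginal Contribution

We now replace presence and absence by a continuous parameter. Give each $a\in N-i$ an *outside option* $z_a>0$. An agent with small $z_a$ competes for goods, and one with large $z_a$ hardly does. Fix $z_i=\zeta:=e^{-3\Lambda}$ and $c=1+s^{-2}$. For a vector $q$ indexed by $H$, define

$$\Psi(q)_h=c\,\Big(1+\sum_{a:\,h\in\Omega(a)}\frac{k_a}{z_a+\sum_{h'\in\Omega(a)}q_{h'}}\Big)^{-1}.$$

Let $q^0=(c,\dots,c)$ and $q^{t+1}=\Psi(q^t)$, and put

$$Q_t=\sum_{h\in\Omega(i)}q_h^t,\qquad f_t(z)=\frac{Q_t}{Q_t+e^{-3\Lambda/2}}.$$

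On non-negative vectors, $\Psi$ is continuous, order-preserving and bounded by $c$. So $q^t$ decreases to a fixed point $q$. Denote the limits of $Q_t$ and $f_t(z)$ by $Q$ and $f(z)$. The function $f$ is used only in the analysis.

Each $f_t$ is also defined for complex $z_a$ with positive real parts. Sums and reciprocals preserve the open right half-plane, so all $q^t_h$ and $Q_t$ lie in it. Consequently,

$$f_t\text{ is holomorphic and }|f_t|\le1\text{ on }\{z:\operatorname{Re}z_a>0\text{ for all }a\}.\tag{6}$$

**Theorem 6 (Comparison).** *Let $S\subseteq N-i$, let $R$ be a thinning, and let $z$ be a positive real vector.*

*(a) If $z$, which may depend on $R$, satisfies $z_a\ge1$ for all $a\in N-i$ outside $S\setminus R$, then $\chi(S)\le\mathbb Ef(z)+2\delta$.*

*(b) If $z$ is fixed and $z_a\le\zeta$ for all $a\in S$, then $f(z)\le\mathbb E\chi(S\setminus R)+\delta$.*

*Proof.* (a) We may assume $\chi(S)=1$. Let $A\subseteq S$ attain the maximum in (2) for $S$. It also attains it for $S+i$. Put $B=(S+i)\setminus A$ and $H'=H\setminus\Omega(A)$. By the choice of $A$, every $B'\subseteq B$ satisfies $k(B')\le|\Omega(B')\cap H'|$. By Hall's theorem, Theorem 4 applies to $B$ and $H'$.

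Suppose that the prices $y$ of that theorem exist. Set $\underline q_h=s^{-5}e^{-y_h}$ on $H'$, and $\underline q_h=0$ elsewhere. No agent of $A$ wants a good $h\in H'$. So an agent that wants $h$ either belongs to $B\setminus R$ or has $z_a\ge1$. Therefore

$$\underline q_h+\sum_{a:\,h\in\Omega(a)}\frac{k_a\,\underline q_h}{z_a+\sum_{h'\in\Omega(a)}\underline q_{h'}}\le s^{-5}+(1+s^{-5})+s^2s^{-5}\le c.$$

This says that $\underline q\le\Psi(\underline q)$. Since $\underline q\le q^0$, induction gives $\underline q\le q$. Agent $i$ belongs to $B$, so it wants a good of $H'$, and $Q\ge s^{-5}e^{-J\Delta}\ge e^{-\Lambda}$. Hence $f(z)\ge1-e^{-\Lambda/2}\ge1-\delta$. This happens with probability at least $1-\delta$, which proves (a).

(b) If $Q<e^{-2\Lambda}$, then $f(z)\le\delta$ and we are done. Assume $Q\ge e^{-2\Lambda}$. Put $p_a=z_a+\sum_{h\in\Omega(a)}q_h$, and let $x_{ah}=k_aq_h/p_a$ for $h\in\Omega(a)$. The fixed-point equation gives $\sum_ax_{ah}\le c$ for every $h$.

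For $a\in S+i$, let $\mathrm{lev}(a)$ be the least $j\ge0$ with $p_a\le\zeta s^{5(j+1)}$. With $\ell$ as in Theorem 5, we have $p_i>\zeta e^\Lambda$ and $\Lambda\ge5(J\ell+1)\ln s$. Thus $\mathrm{lev}(i)>J\ell$.

Call a pair $(a,h)$ with $h\in\Omega(a)$ *major* if $q_h\ge s^{-5}p_a$. An agent $a$ of positive level has $z_a\le\zeta<s^{-5}p_a$. So its major pairs carry total demand at least $k_a(1-(s+1)s^{-5})$. Let $A$ be a set of such agents, and let $\Gamma$ be the set of goods in their major pairs. Then

$$k(A)\le c|\Gamma|+(s+1)s^{-3}<|\Gamma|+1.$$

By integrality and Hall's theorem, there is an allocation that uses only major pairs and fills every agent of positive level. If it gives $h$ to $a$, and $b\in S+i$ wants $h$, then $p_a\le s^5q_h\le s^5p_b$. Hence $\mathrm{lev}(a)\le\mathrm{lev}(b)+1$. Theorem 5 now gives $\mathbb E\chi(S\setminus R)\ge1-\delta\ge f(z)-\delta$. □

## 5 Tight Lower and Upper Bounds

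Our permutations sort the agents by binomial scores, and move a small fraction of them to the end. The agents moved to the end supply the thinnings required by Theorem 6. Set

$$w=4\Lambda,\qquad\gamma=\frac{\alpha}{16(w+1)},\qquad T=\lceil6L/\gamma^2\rceil .$$

Let $r$ be the least integer with $r\ge4$ and $4(2J+1)T(2/3)^r\le\delta$. Let $\Phi$ be the distribution function of $\mathrm{Bin}(T,1/2)$, and let $\sigma$ be the least integer with $\Phi(\sigma)\ge\rho$.

Identify the agents with distinct elements of a field of characteristic 2 and size at most $2n$. For each polynomial of degree at most $r$ over this field, record the first bit of its value at each agent. This gives a multiset $\mathcal D\subseteq\{0,1\}^N$ of size at most $(2n)^{r+1}$. The coordinates of a uniform member of $\mathcal D$ are unbiased and $(r+1)$-wise independent.

---

**Algorithm 1.** Bounds with a prescribed relative gap

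**Input:** an allocation scenario $\mathcal A$ and a rational $0<\epsilon\le1$.

**Output:** vectors $LB$, $UB$ and $\tilde\phi$.

1. For every choice of vectors $\xi^{t,j}\in\mathcal D$, where $0\le t\le2J$ and $1\le j\le T$:
   - compute $X^t=\sum_{j=1}^T\xi^{t,j}$ for each $t$;
   - call agent $a$ *postponed* if $X^t_a\le\sigma$ for some $t\ge1$;
   - list the non-postponed agents by increasing $X_a^0$, breaking ties by index, and then the postponed agents by index;
   - add this permutation to a multiset $\Pi$, initially empty.
2. For each $i\in N$, set $\tilde\phi_i=\frac1{|\Pi|}\sum_{\pi\in\Pi}\big(\mathrm{opt}(P_i^\pi+i)-\mathrm{opt}(P_i^\pi)\big)$.
3. Return $LB=\tilde\phi/(1+\epsilon/5)$, $UB=\tilde\phi/(1-\epsilon/5)$ and $\tilde\phi$.

---

**Theorem 7 (Main result).** *For every allocation scenario and every agent $i$, the output of Algorithm 1 satisfies*

$$|\tilde\phi_i-\phi_i|\le\tfrac{\epsilon}{5}\phi_i\qquad\text{and}\qquad LB_i\le\phi_i\le UB_i\le(1+\epsilon)LB_i.$$

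*Moreover, $\sum_{i\in C}\tilde\phi_i\ge\mathrm{opt}(N)-\mathrm{opt}(N\setminus C)$ for all $C\subseteq N$, with equality for $C=N$. The multiset $\Pi$ depends only on $n$, $m$ and $\epsilon$. The running time is $\exp(O(\epsilon^{-4}\log^{10}s))$ times a polynomial in the input length.*

The proof uses two elementary facts and a lemma that combines them with Theorem 6.

**Fact 8 (Replacement).** *Let $F$ be holomorphic with $|F|\le1$ on $\{v\in\mathbb C^d:|\operatorname{Im}v_a|<\pi/2\text{ for all }a\}$. Let $\xi_1,\dots,\xi_K,\xi'_1,\dots,\xi'_K$ be independent random vectors in $\{0,1\}^d$. If $\xi_j$ and $\xi_j'$ have the same mixed moments up to degree $r$ for each $j$, then*

$$\Big|\mathbb EF\Big(\sum_j\xi_j\Big)-\mathbb EF\Big(\sum_j\xi'_j\Big)\Big|\le4K(2/3)^r.$$

*Proof.* Replace the summands one at a time, conditioning on the sum $v\in\mathbb R^d$ of the others. For $\xi\in\{0,1\}^d$, the function $u\mapsto F(v+u\xi)$ is holomorphic and bounded by 1 for $|u|<3/2$. Its $j$th Taylor coefficient is a homogeneous polynomial of degree $j$ in $\xi$. By Cauchy's estimate it has modulus at most $(2/3)^j$. So $F(v+\xi)$ is within $2(2/3)^r$ of a polynomial in $\xi$ of degree at most $r$. The replacement preserves the expectation of that polynomial. □

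**Fact 9 (Binomial shifts).** *For every integer $u$, we have $\Phi(u+w+1)\le(1+\alpha)\Phi(u)+\delta$. In particular, $\Phi(\sigma+w)\le2\rho$.*

*Proof.* Let $b$ be the probability mass function, so that $\Phi(u+w+1)=\sum_{j\le u}b(j+w+1)$. For $j\ge(\frac12-\gamma)T$ we have $b(j+1)\le(1+8\gamma)b(j)$. Hence $b(j+w+1)\le e^{\alpha/2}b(j)\le(1+\alpha)b(j)$ for these $j$. Since $w+1\le\gamma T/2$, Hoeffding's inequality bounds the sum of the remaining terms by $e^{-\gamma^2T/2}\le\delta$. For the last statement, take $u=\sigma-1$. □

Let $g(p)=\mathbb E\chi(S(p))$, a non-increasing function. Choose the vectors $\xi^{t,j}$ independently and uniformly from $\mathcal D$, so that the resulting permutation is uniform in $\Pi$. For an integer $\tau$, let $S_\tau$ be the set of non-postponed agents $a\ne i$ with $X_a^0\le\tau$.

**Lemma 10.** *Condition on any values of the bits $\xi_i^{t,j}$ of agent $i$. For every integer $\tau$,*

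$$g\big(\Phi(\tau+w)\big)-4\delta\ \le\ \mathbb E\chi(S_\tau)\ \le\ g\big((1-6\alpha)\Phi(\tau-w)\big)+4\delta.$$

*Proof.* After conditioning, the vectors $\xi^{t,j}$ are still independent, and each is unbiased and $r$-wise independent on $N-i$. So the sets $R_t=\{a\ne i:X_a^t\le\sigma\}$, for $1\le t\le2J$, are independent samples. Let $Y_a^t$, for $a\neq i$ and $0\le t\le2J$, be fresh, fully independent $\mathrm{Bin}(T,1/2)$ variables.

In both parts below, each $z_a(X)$ is a non-negative constant plus a non-empty sum of terms $e^{\pm X_a^t+\text{const}}$. It has positive real part whenever all $|\operatorname{Im}X_a^t|<\pi/2$. By (6), Fact 8 applies to each of the functions converging to $f$, composed with $z$, with $K=(2J+1)T$. Passing to the limit gives

$$|\mathbb Ef(z(X))-\mathbb Ef(z(Y))|\le\delta.\tag{7}$$

*Lower bound.* Let $R=R_1\cup\dots\cup R_J$ and $R'=R_{J+1}\cup\dots\cup R_{2J}$. These thinnings are independent of each other and of $X^0$. Put

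$$z_a(X)=e^{X_a^0-\tau-w}+\mathbf 1[a\in R],$$

and define $z(Y)$ by replacing $X^0$ with $Y^0$, keeping $R$. Theorem 6(a), applied to $S=\{a\ne i:Y_a^0\le\tau+w\}$ and $R$, gives

$$g(\Phi(\tau+w))\le\mathbb Ef(z(Y))+2\delta.$$

By (7), conditionally on $R$, the right side is at most $\mathbb Ef(z(X))+3\delta$. Now condition on $X^0$ and $R$. On the set $\{a\ne i:X_a^0\le\tau\}\setminus R$ we have $z_a(X)\le e^{-w}\le\zeta$, and removing $R'$ from this set leaves $S_\tau$. So Theorem 6(b) gives $\mathbb Ef(z(X))\le\mathbb E\chi(S_\tau)+\delta$.

*Upper bound.* Let $W$ and $W'$ be fresh independent thinnings, whose samples contain each agent of $N-i$ independently with probability $\rho$. Put

$$z_a(X)=e^{X_a^0-\tau}+\sum_{t=1}^{2J}e^{\sigma-X_a^t}+\mathbf 1[a\in W].$$

Every $a\ne i$ outside $S_\tau\setminus W$ has $z_a(X)\ge1$. Apply Theorem 6(a) conditionally on $X$, and then (7) conditionally on $W$. This gives $\mathbb E\chi(S_\tau)\le\mathbb Ef(z(Y))+3\delta$. Let

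$$S^*=\{a\in N-i:\ a\notin W,\ Y_a^0\le\tau-w,\ Y_a^t>\sigma+w\text{ for all }t\ge1\}.$$

On $S^*$ we have $z_a(Y)\le(2J+1)e^{-w}\le\zeta$. By Theorem 6(b), $\mathbb Ef(z(Y))\le\mathbb E\chi(S^*\setminus W')+\delta$. The set $S^*\setminus W'$ contains the agents of $N-i$ independently, with a common probability. By Fact 9, that probability is at least

$$\Phi(\tau-w)\,(1-2J\cdot2\rho-2J\rho)=(1-6\alpha)\Phi(\tau-w).$$

The claim follows because $g$ is non-increasing. □

*Proof of Theorem 7.* For the fixed test $\chi$, let $\mu=\int_0^1g(p)\,dp$, and let $\tilde\mu$ be the average of $\chi(P_i^\pi)$ over $\Pi$. By (1), $\mu$ is the corresponding average over all permutations. Agent $i$ comes first with probability $1/n$, so $\mu\ge1/s$ and $5\delta\le\alpha\mu$.

Let $\tau=X_i^0$. We always have $S_{\tau-1}\subseteq P_i^\pi$. If $i$ is not postponed, then also $P_i^\pi\subseteq S_\tau$. The event that $i$ is not postponed is determined by the bits of $i$ and is independent of $\tau$. Its probability is at least $1-2J\Phi(\sigma)\ge1-4\alpha$. Lemma 10 therefore gives

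$$(1-4\alpha)\,\mathbb E\,g\big(\Phi(\tau+w)\big)-4\delta\ \le\ \tilde\mu\ \le\ \mathbb E\,g\big((1-6\alpha)\Phi(\tau-w-1)\big)+4\delta.$$

The variable $\tau$ has distribution function $\Phi$. We can thus couple it with a uniform $V\in(0,1]$ so that $\Phi(\tau-1)<V\le\Phi(\tau)$. By Fact 9,

$$\Phi(\tau+w)\le(1+\alpha)V+\delta,\qquad\Phi(\tau-w-1)\ge\frac{V-\delta}{1+\alpha}.$$

Extend $g$ by 1 to the left of 0 and by 0 to the right of 1. Integrating over $V$ yields

$$\frac{1-4\alpha}{1+\alpha}\,\mu-5\delta\ \le\ \tilde\mu\ \le\ \frac{1+\alpha}{1-6\alpha}\,\mu+5\delta.$$

Since $\alpha\le1/50$, we get $(1-6\alpha)\mu\le\tilde\mu\le(1+9\alpha)\mu$. Hence $|\tilde\mu-\mu|\le\epsilon\mu/5$.

The multiset $\Pi$ does not depend on the agent or the test. By Fact 2, $|\tilde\phi_i-\phi_i|\le\epsilon\phi_i/5$ for every $i$. The claims on $LB_i$ and $UB_i$ follow, as $(1+\epsilon/5)/(1-\epsilon/5)\le1+\epsilon$.

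In any permutation, moving the members of $C$ to the end, in the same order, cannot increase their marginal contributions, because $\mathrm{opt}$ is submodular. After the move these contributions sum to $\mathrm{opt}(N)-\mathrm{opt}(N\setminus C)$. For $C=N$ nothing moves. Averaging over $\Pi$ proves the claim on groups.

For the running time, we have $\Lambda=O(L^3/\epsilon)$, $T=O(L^7/\epsilon^4)$ and $r=O(L)$. Hence

$$\log|\Pi|\le(2J+1)\,T\,(r+1)\log(2n)=O(L^{10}/\epsilon^4).$$

Each permutation requires $n$ maximum-weight bipartite matchings. □

## 6 The Dependence on the Accuracy

The running time in Theorem 7 is exponential in a power of $1/\epsilon$. The next result gives an obstacle to a polynomial dependence.

**Theorem 11.** *Given a Boolean formula $F$ with $v\ge1$ variables, let $K=100v^2$. One can construct in polynomial time a scenario with unit values, and an agent $i$ of capacity 1, such that*

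$$\big|(2K+1)\phi_i-K-\Pr[F=0]\big|\le1/50,$$

*where the input of $F$ is uniform. The capacities of other agents may be polynomially large. Consequently, a deterministic algorithm giving the bounds of Theorem 7 for all scenarios, in time polynomial in the input length and $1/\epsilon$, would estimate $\Pr[F=0]$ within $1/10$ in deterministic polynomial time.*

*Proof.* Add unused variables until there are $2K$. Let $\hat F$ equal $F$ on inputs with exactly $K$ ones, 0 on inputs with fewer, and 1 on inputs with more.

We first construct a monotone formula for $\hat F$ of fan-in two and logarithmic depth. Every formula can be rebalanced to logarithmic depth in polynomial time (Spira, 1971). Push the negations to the leaves. Following Berkowitz (1982), replace $\neg x_j$ by "at least $K$ of the other variables are 1". The resulting $F'$ agrees with $F$ on inputs with $K$ ones. So $\hat F=(F'\wedge\mathrm{Th}_K)\vee\mathrm{Th}_{K+1}$, where $\mathrm{Th}_j$ tests for at least $j$ ones. Threshold functions have polynomial-time constructible monotone formulas of logarithmic depth (Ajtai, Komlós, & Szemerédi, 1983).

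Create one agent for each variable. Recursively build a tree, rooted at a good, for each subformula. For a variable, the tree is a new good wanted by that variable's agent. For a gate, create a new root good $h$ and repeat the following 11 times, or $11K$ times at the output gate:

- For an AND gate, add an agent that wants $h$ and the roots of fresh copies of the trees of both inputs.
- For an OR gate, add for each input an agent that wants $h$ and the root of a fresh copy of its tree.

These gate agents have capacity 1, as does agent $i$, who wants only the output root. The capacity of a variable agent is the number of goods it wants, so it acts as a separate unit-capacity leaf below each of them. The construction has polynomial size.

Fix a coalition, and set a variable to 1 when its agent is present. Call a good *taken* if every maximum matching of its subtree covers it. In a rooted tree, a vertex has this property exactly when some child does not. So a variable's good is taken exactly when its agent is present. A gate's good is taken exactly when some present child agent has all its child goods taken. Agent $i$ contributes 0 if the output root is taken, and 1 otherwise.

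Let agents be present independently with probability $p$, and condition on the variables. The root of a false subformula is never taken. For $p\ge1/4$, the root of a true subformula is taken with probability at least $3/4$. Indeed, by induction each repetition succeeds independently with probability at least $\frac14(\frac34)^2>\frac18$, and $(7/8)^{11}<1/4$. At the output gate the failure probability is at most $4^{-K}$. For $p<1/4$, Hoeffding's inequality gives $\Pr_p[\hat F=1]\le e^{-K/4}$. By (1), $\phi_i$ is therefore within $e^{-K/4}$ of

$$\int_0^1\Pr\nolimits_p[\hat F=0]\,dp=\frac{K+\Pr[F=0\mid\text{exactly }K\text{ ones}]}{2K+1}.$$

Given exactly $K$ ones, each of the $v$ original variables has bias at most $v/K$, conditionally on the earlier ones. So their distribution is within $v^2/K=1/100$ of uniform in total variation. Since $(2K+1)e^{-K/4}\le1/100$, the first claim follows. For the second, use $\phi_i\le1$ and take $\epsilon=1/(20(2K+1))$. □

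## 7 Conclusions and Future Work

For allocation games with agent-independent values, every agent's Shapley value can be enclosed in an interval of any fixed relative width in deterministic quasi-polynomial time. No assumption on the pattern of shared goods is needed.

The main open question is whether polynomial time is possible for each fixed $\epsilon$. Theorem 11 does not address this, nor does it address a fully polynomial scheme for bounded capacities, as in the VQR. Our proof also uses common values, in Fact 2. Extending the result to agents who value the same good differently remains open.

## References

Agrawal, S., Zadimoghaddam, M., & Mirrokni, V. (2018). Proportional allocation: Simple, distributed, and diverse matching with high entropy. *Proc. ICML*.

Ajanki, O., Erdős, L., & Krüger, T. (2019). Quadratic vector equations on complex upper half-plane. *Memoirs of the AMS, 261*.

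Ajtai, M., Komlós, J., & Szemerédi, E. (1983). An $O(n\log n)$ sorting network. *Proc. STOC*.

Berkowitz, S. (1982). *On some relationships between monotone and non-monotone circuit complexity*. Technical report, University of Toronto.

Bernstein, A., Holm, J., & Rotenberg, E. (2019). Online bipartite matching with amortized $O(\log^2n)$ replacements. *Journal of the ACM, 66*.

Broder, A., Charikar, M., Frieze, A., & Mitzenmacher, M. (2000). Min-wise independent permutations. *Journal of Computer and System Sciences, 60*.

Greco, G., Lupia, F., & Scarcello, F. (2015). Structural tractability of Shapley and Banzhaf values in allocation games. *Proc. IJCAI*.

Greco, G., Lupia, F., & Scarcello, F. (2020). Coalitional games induced by matching problems: Complexity and islands of tractability for the Shapley value. *Artificial Intelligence, 278*, 103180.

Heilmann, O., & Lieb, E. (1972). Theory of monomer-dimer systems. *Communications in Mathematical Physics, 25*.

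Jimbo, T., & Matsui, T. (2026). Approximating the Shapley value of minimum cost spanning tree games: An FPRAS for saving games. arXiv:2603.22843.

Kane, D. (2011). A small PRG for polynomial threshold functions of Gaussians. *Proc. FOCS*.

Karger, D. (1998). Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming, 82*.

Liben-Nowell, D., Sharp, A., Wexler, T., & Woods, K. (2012). Computing Shapley value in supermodular coalitional games. *Proc. COCOON*.

Lupia, F., Mendicelli, A., Ribichini, A., Scarcello, F., & Schaerf, M. (2017). Computing the Shapley value in allocation problems: Approximations and bounds, with an application to the Italian VQR research assessment program. arXiv:1709.04176.

Maleki, S., Tran-Thanh, L., Hines, G., Rahwan, T., & Rogers, A. (2013). Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265.

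Owen, G. (1972). Multilinear extensions of games. *Management Science, 18*.

Shapley, L. S. (1953). A value for $n$-person games. *Contributions to the Theory of Games II*, 307–317.

Spira, P. (1971). On time-hardware complexity tradeoffs for Boolean functions. *Proc. 4th Hawaii International Conference on System Sciences*.

Yin, Y., & Zhang, X. (2026). Deterministic approximate counting beyond bounded degree. arXiv:2611.41741.
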